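# Defection-Free Collaboration between Competitors without a Trusted Party

Claude

*Autonomous unpublished manuscript*

## Abstract

Competing firms profit from training together only if they end up with models of different quality. Existing schemes create this gap by trusting a coordinator, trusting each other, or handing over data. We determine which gaps are possible when none of these options is available and each firm may build the best model that its messages allow. Our setting is linear regression in dimension $d\to\infty$, with sample sizes proportional to $d$. We allow every protocol, with any number of rounds, that reveals $o(d^2)$ bits about each dataset. We first show that a firm's sample is worth to its rivals at most the reciprocal of that firm's own final test loss. Hence, if one firm learns the pooled model, every firm can. We next characterize exactly the qualities that a duopoly can attain, and show that withholding samples attains all of them. Finally, we give an algorithm that reaches the Nash bargaining solution of this set without loss of revenue along the way, both up to an arbitrarily small tolerance.

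## 1 Introduction

Many incentive schemes for collaborative learning pay participants in model quality [1–5]. Among competitors, unequal quality is essential, because firms with equally good models compete their prices down to zero. Werner, Karimireddy and Jordan [1] made this precise in a duopoly. Their algorithm trains the leading firm to the pooled optimum and stops its rival at a lower quality chosen by Nash bargaining, so that neither firm ever loses revenue.

As they note, the algorithm assumes trusted firms. The low-quality firm evaluates gradients at the leader's model, so it could simply keep that model. One might hope to repair this by masking the iterates, adding decoy queries, or letting the leader act as the server. We ask whether any such repair exists, and what competitors can achieve if none does.

**Motivating Example.** Two vendors sell credit scores, and the larger has the better model. Each would gain from the other's records. Neither may release those records, and they cannot agree on an intermediary. The larger vendor must expect its rival to store every message and test whatever it can reconstruct on a few held-out records. How much can the larger vendor learn while keeping its lead?

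**Our Contributions.** Suppose firm $i$ has $\alpha_i d$ samples and the label noise has variance $\sigma^2$. Let $e_i$ be the error of the best model that firm $i$ can build after the protocol.

1. We bound what a firm can learn in terms of what its rivals learn (Theorem 1). The bound holds for any fixed number of firms with different data distributions. It implies that no federated protocol can give the pooled model to one firm and hide it from another.
2. For two firms with isotropic data, we show that the attainable pairs are exactly those in which neither firm does worse than it would alone and
$$\frac1{\min(e_l,e_h)}\le 1+\frac{\alpha_l}{\sigma^2+e_l}+\frac{\alpha_h}{\sigma^2+e_h}$$
(Theorem 2). The bargaining solution of [1] lies outside this set for all parameter values.
3. We give an algorithm that approaches the Nash bargaining solution of the attainable set (Theorem 3). A firm that quits after any message, keeping the best model it can build, gains at most an arbitrarily small amount.

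The results are information-theoretic, so they do not exclude protocols whose security rests on computational hardness. We assume that firms send the prescribed messages until they quit.

### 1.1 Related Work

Data sharing between competitors is studied in [1–3, 6], and model rewards issued by a mediator in [4, 5]. Efficient outcomes in [1, 3] give some firm the full benefit of the pooled data. In our setting, this is compatible with a quality gap only if a constant amount of information per data entry is disclosed.

Work on distributed learning asks how accurate a model can be under a communication budget. Arjevani and Shamir [7] bound the number of rounds for a structured class of algorithms, and treat arbitrary one-round protocols with $o(d^2)$ bits. Barnes, Han and Özgür [8] bound the Fisher information of transcripts. Exact high-dimensional risks are known for one-shot averaging [9] and for first-order methods [10]. Bounds of this kind do not answer our question, since our budget already suffices to compute the pooled model. We instead compare what different participants know after the same protocol.

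Our negative result resembles the impossibility of short single-server private information retrieval [11], with accuracy in place of exact secrecy. It differs from distillation attacks [12] in that the rival never queries the finished model.

We borrow several ideas. The coefficient $\alpha_i/(\sigma^2+e_i)$ and the messages in Algorithm 1 come from expectation propagation and approximate message passing [13–15]. Our fine-tuning step is a variant of DANE [16]. The proof of Theorem 1 uses the integration by parts behind the van Trees inequality [17], a pinning argument [18, 19], and Gaussian integration by parts as in spin glass theory [20]. Its main additional device is to write a firm's data as a noisy copy of slightly better data. This makes an arbitrary protocol smooth while preserving its product structure.

## 2 Collaborative Learning without a Trusted Party

We keep the market of [1] and specify a learning problem, so that the best model available to a firm is well defined.

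### 2.1 Model

#### 2.1.1 Notation and assumptions

1. The number of firms and $\sigma>0$ are fixed, and $d\to\infty$. The true parameter $\beta$ is uniform on the unit sphere of $\mathbb R^d$. Firm $i$ holds $D_i=(A_i,y_i)$ with $y_i=A_i\beta+\sigma\xi_i$. The matrix $A_i$ has $m_i$ independent $\mathcal N(0,\Sigma_i)$ rows, $\xi_i$ is standard Gaussian, and $m_i/d\to\alpha_i\in(0,\infty)$. The variables $\beta$, $A_i$, $\xi_i$ are independent. The $\Sigma_i$ are known, with eigenvalues bounded away from $0$ and $\infty$.

2. Firm $i$ has loss $f_i(x)=\|y_i-A_ix\|^2/(2d\sigma^2)$, with Hessian $H_i$. The *pooled model* $x^\star$ minimizes $F(x)=\frac12\|x\|^2+\sum_i f_i(x)$.

3. Consumers' queries are isotropic, so a model $x$ has error $e(x)=\|x-\beta\|^2$ and quality $q(x)=1-e(x)$. Its test loss on firm $i$'s distribution is
$$R_i(x)=\sigma^2+\|x-\beta\|_{\Sigma_i}^2,\qquad \|v\|_\Sigma^2=v^\top\Sigma v .$$
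Models are projected onto the ball of radius $3$, which never increases their error.

4. In a *protocol*, firms take turns writing finite, self-delimiting bit strings on a common board. Each message depends on the sender's data, its private coins and the earlier messages. The board determines who speaks next and when to stop. The finite transcript is $\Pi$. A firm computes its model from its data, its coins and $\Pi$.

5. To *round* a vector is to clip each coordinate to $[-d,d]$ and round it to a multiple of $1/d$. The result has $O(d\log d)$ bits. We write $o_P(1)$ for a quantity whose norm tends to zero in probability. Matrix norms are operator norms unless marked $F$.

**Definition 1 (Federated protocol).** The *leakage* of firm $i$ is $\mathcal I_i=I(D_i;\Pi\mid Y_{-i})$, where $Y_{-i}$ consists of the other firms' data and coins. A protocol is *federated* if $\mathcal I_i=o(d^2)$ for every $i$.

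A dataset has $\Theta(d^2)$ entries, so this formalizes the requirement that raw data stay with their owner. It holds whenever each firm writes $o(d^2)$ bits, for example during $o(d/\log d)$ exchanges of rounded gradients.

**Definition 2 (Secure outcome).** Firm $i$'s model $x$ is *unimprovable* if
$$\mathbb E\,e(x')\ge\mathbb E\,e(x)-o(1)$$
for every model $x'$ that the firm can compute after the protocol using $o(d)$ fresh samples from its own distribution. A protocol *securely attains* qualities $(q_i)$ if every firm's model $x_i$ is unimprovable and $q(x_i)\to q_i$ in probability.

A firm can obtain the fresh samples by setting aside a vanishing share of its data beforehand.

The event $\{\Pi=\pi\}$ is an intersection of events, each involving only one firm's data and coins. We call this the *product property*. It implies that, given a firm's data and $\Pi$, its coins carry no further information about $\beta$. Let $\hat x$ be the firm's posterior mean of $\beta$ given its data, $\Pi$ and $o(d)$ fresh samples. Then $\mathbb E\,e(x)-\mathbb E\,e(\hat x)=\mathbb E\|x-\hat x\|^2$, so
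$$x\text{ is unimprovable}\quad\Longrightarrow\quad \hat x=x+o_P(1).\tag{1}$$

#### 2.1.2 Equilibrium quantities

In the duopoly of [1], qualities $q_l\le q_h$ with ratio $\rho=q_l/q_h$ give equilibrium revenues
$$U_h=\frac{4(1-\rho)}{(4-\rho)^2}\,q_h,\qquad U_l=\frac\rho4\,U_h.\tag{2}$$
For $0<q_l<q_h$, both revenues strictly increase in $q_h$, and $\partial U_h/\partial q_l<0$. The derivative $\partial U_l/\partial q_l$ has the sign of $4/7-\rho$ [1, Proposition 1]; see also [21].

For $\lambda\ge1$, let $E_\alpha(\lambda)$ be the unique positive solution $e$ of
$$1=\lambda e+\frac{\alpha e}{\sigma^2+e}.\tag{3}$$
The right side increases in $e$, so $E_\alpha(\lambda)$ decreases in $\lambda$ and in $\alpha$. When $\Sigma_i=I$, the Marchenko–Pastur law [22] states that
$$\tfrac1d\operatorname{tr}(\lambda I+H_i)^{-1}\to E_{\alpha_i}(\lambda)\quad\text{in probability}.\tag{4}$$
The left side is $1$-Lipschitz in $\lambda\ge1$, so we may replace $\lambda$ there by $\lambda+o_P(1)$.

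**Lemma 1 (The pooled model is optimal).** Let $\psi$ be a uniformly bounded vector computed from all datasets, all coins and $o(d)$ fresh samples. Then $\psi\cdot(\beta-x^\star)=o_P(1)$. In particular, every model $x$ computed in this way satisfies
$$e(x)=e(x^\star)+\|x-x^\star\|^2+o_P(1).$$
Moreover $e(x^\star)\le1+o_P(1)$, and $e(x^\star)\to E_{\sum_i\alpha_i}(1)$ if all $\Sigma_i=I$.

*Proof.* See Appendix A.1. ∎

By the *isotropic duopoly* we mean two firms $l,h$ with $\Sigma_l=\Sigma_h=I$ and $\alpha_l<\alpha_h$. Their stand-alone qualities are $q_{i,0}=1-E_{\alpha_i}(1)$, and the pooled quality is $q^\star=1-E_{\alpha_l+\alpha_h}(1)$.

## 3 Collaboration Schemes

We first prove a constraint on all federated protocols, and then apply it to complete and partial collaboration.

### 3.1 Arbitrary protocols

**Theorem 1 (The value of a rival's data).** Fix any firm $h$, and suppose $\mathcal I_i=o(d^2)$ for each $i\ne h$. Let $\Pi_i$ be the whole transcript, or a prefix with a fixed number of messages after which firm $i$ never speaks. There are integers $k_i=o(d)$ for which the following holds.

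Let $\hat x_i$ be the posterior mean of $\beta$ given $D_i$, $\Pi_i$ and $k_i$ fresh samples, and put
$$c_i=\frac{\alpha_i}{R_i(\hat x_i)},\qquad K=I+H_h+\sum_{i\ne h}c_i\Sigma_i .$$
Let $x^+$ minimize
$$F^+(x)=\tfrac12\|x\|^2+f_h(x)+\sum_{i\ne h}\Big[\nabla f_i(\hat x_i)\cdot x+\tfrac{c_i}2\|x-\hat x_i\|^2_{\Sigma_i}\Big].$$
Then $e(x^+)=\frac1d\operatorname{tr}K^{-1}+o_P(1)$, and every model $x$ that firm $h$ can compute satisfies
$$e(x)=\tfrac1d\operatorname{tr}K^{-1}+\|x-x^+\|^2+o_P(1).\tag{5}$$

*Proof.* See Appendix A.2. ∎

Thus rival $i$ adds at most $\alpha_i\Sigma_i/R_i(\hat x_i)$ to firm $h$'s precision. Keeping a rival ignorant keeps its test loss high, and this lowers the value of its data. The whole transcript is worth no more to firm $h$ than each rival's best model, the gradient at that model and its test loss. The theorem restricts neither the number of rounds nor what firm $h$ itself reveals.

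### 3.2 Complete collaboration

The pooled model is easy to compute by a federated protocol. Run $\lceil\log d\rceil$ steps of gradient descent on $F$ from $0$, with each firm announcing its rounded gradient. There is a constant $L$ that bounds $\|\nabla^2F\|$ and all $\|\nabla f_i(0)\|$ with probability tending to one. With step size $1/L$, each step contracts the distance to $x^\star$ by $1-1/L$, up to a rounding error $O(d^{-1/2})$. Every firm therefore obtains $x^\star+o_P(1)$ after $O(d\log^2d)$ bits. We call this protocol *joint descent*.

No federated protocol can deliver this model to only some of the firms.

**Corollary 1 (Convergence cannot be private).** In Theorem 1, there is a constant $C$, independent of the protocol, such that every model $x$ of firm $h$ and every $i\ne h$ satisfy
$$q(x^\star)-q(\hat x_i)\le C\,\big(q(x^\star)-q(x)\big)+o_P(1).$$

*Proof.* See Appendix A.2. ∎

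**Proposition 1 (Revenues under a convergent protocol).** In the isotropic duopoly, suppose a federated protocol gives firm $h$ limiting quality $q^\star$. Then firm $l$ can obtain any quality in $[0,q^\star]$. If it deploys its best model, both revenues tend to zero. At any quality from which it has no profitable upgrade, $U_h\le7q^\star/48$.

*Proof.* By Corollary 1 and Lemma 1, $\hat x_l=x^\star+o_P(1)$ and $x^\star\cdot(\beta-x^\star)=o_P(1)$. Hence $q(b\hat x_l)\to(2b-b^2)q^\star$ for $b\in[0,1]$. An upgrade is profitable whenever $\rho<4/7$, and (2) gives the revenues. ∎

As $\alpha_l\to0$, the leader's stand-alone revenue divided by $q^\star$ tends to $1/4$, which exceeds $7/48$. A leader with a sufficiently large data advantage therefore loses revenue under *every* federated protocol that trains it to convergence.

### 3.3 Partial collaboration

For the isotropic duopoly, write $e_i=1-q_i$, and write $i'$ for the rival of $i$. Let $\mathcal R$ be the set of pairs $(q_l,q_h)$ with $q_{i,0}\le q_i<1$ and
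$$\frac1{\min(e_l,e_h)}\le 1+\frac{\alpha_l}{\sigma^2+e_l}+\frac{\alpha_h}{\sigma^2+e_h}.\tag{6}$$

**Holdback protocol.** Choose $a_i\in[0,\alpha_i]$. Firm $i$ contributes $a_id+o(d)$ samples, or none if $a_i=0$. Their loss is $g_i$, normalized like $f_i$. The firms run joint descent on the contributed samples and obtain $\bar x$. With $\gamma_i=a_i/(\sigma^2+E_{a_l+a_h}(1))$, firm $i$ then privately computes
$$x_i=\arg\min_x\Big\{\tfrac12\|x\|^2+f_i(x)+\nabla g_{i'}(\bar x)\cdot x+\tfrac{\gamma_{i'}}2\|x-\bar x\|^2\Big\}.$$

**Theorem 2 (The attainable qualities).** In the isotropic duopoly, the following are equivalent:

1. Some federated protocol securely attains $(q_l,q_h)$.
2. $(q_l,q_h)\in\mathcal R$.
3. Some holdback protocol securely attains $(q_l,q_h)$.

*Proof.* See Appendix A.2. ∎

Noise, masks, decoys and learning-rate schedules therefore achieve nothing that withholding samples does not. The leakage threshold is sharp up to a logarithm, since with $O(d^2\log d)$ bits firm $l$ can send its rounded dataset and receive nothing in return.

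## 4 Secure Defection-Free Collaborative Learning

Theorem 2 concerns the end of training. We now control revenues throughout training in the isotropic duopoly, crediting each firm after every message with the best model it could build if it quit.

### 4.1 Nash bargaining

Let $q_0=(q_{l,0},q_{h,0})$. As in [1], we consider outcomes with $q_l\le q_h$. Such an outcome is *individually rational* if $U_i(q)\ge U_i(q_0)$ for both firms. Its Nash product is
$$N(q)=\big(U_l(q)-U_l(q_0)\big)\big(U_h(q)-U_h(q_0)\big).$$
The solution of [1] maximizes $N$ over individually rational outcomes with $q_h\le q^\star$. We call a maximizer over the individually rational outcomes in $\mathcal R$ a *secure Nash bargaining solution*.

By (3), for $q_l\le q_h$ condition (6) is equivalent to
$$q_h\le\Psi(q_l),\qquad \Psi(q)=1-E_{\alpha_h}\Big(1+\frac{\alpha_l}{\sigma^2+1-q}\Big).$$
The function $\Psi$ is strictly increasing and $\Psi(q^\star)=q^\star$. Also by (3), $\Psi(q)\ge q$ exactly when $q\le q^\star$.

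**Proposition 2 (The two bargaining solutions).** The solution of [1] lies outside $\mathcal R$, and firm $l$ would profit by upgrading from it. A secure Nash bargaining solution exists, strictly benefits both firms, and satisfies $q_h=\Psi(q_l)<q^\star$.

*Proof.* Both maximizations are over compact sets containing $(q_{l,0},\Psi(q_{l,0}))$, where $N>0$. Every maximizer therefore has positive gains and $0<q_l<q_h$. Both revenues increase in $q_h$, so the first solution has $q_h=q^\star>\Psi(q_l)$, and the second has $q_h=\Psi(q_l)<q^\star$. At the first solution, $\partial N/\partial q_l=0$ and $\partial U_h/\partial q_l<0$, which forces $\partial U_l/\partial q_l>0$. ∎

To approach a secure solution, the firms must release information in small, measured amounts. Each firm $i$ splits its data into $n$ nearly equal blocks. A block $j$ of firm $i$ has loss $g_j$ and size parameter $a_j=\alpha_i/n$. It also has a public vector $w_j$ and a weight $\gamma_j$. Let $\Gamma_i$ be the total weight of firm $i$'s blocks. For a nonempty set $B$ of blocks, define
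$$\lambda_B=1+\sum_{j\notin B}\gamma_j,\qquad e_B=E_{\sum_{j\in B}a_j}(\lambda_B),$$
$$x_B=\arg\min_x\Big\{\sum_{j\in B}g_j(x)+\tfrac{\lambda_B}2\|x\|^2-x\cdot\sum_{j\notin B}w_j\Big\}.$$
A firm's current model is $x_B$, where $B$ is the set of its own blocks.

> **Algorithm 1: Secure Defection-Free Collaborative Learning**
>
> **Input:** A number of blocks $n$ and waypoints $0\le p^{(1)}\le\dots\le p^{(S)}$ in $\mathbb R^2$.
>
> 1. Set $w_j=0$ and $\gamma_j=0$ for all blocks.
> 2. For $r=1,\dots,S$ and for $i=l,h$, repeat while $\Gamma_i<p^{(r)}_i$:
>    - Firm $i$ selects its first block $j$ of least weight.
>    - It sets $\gamma_j\leftarrow a_j/(\sigma^2+e_{\{j\}})$.
>    - It announces $w_j\leftarrow\operatorname{round}\big(\gamma_jx_{\{j\}}-\nabla g_j(x_{\{j\}})\big)$.
>
> **Output:** Each firm's current model.

The weights and the speaking order are deterministic. Each message uses only one block and the public board, which lets us apply Theorem 1 with blocks in the role of firms.

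### 4.2 Theory and analysis

**Proposition 3 (Security after every message).** After any fixed number of messages of Algorithm 1, and for every nonempty $B$, we have $e(x_B)\to e_B$ in probability. The model $x_B$ is unimprovable for a party holding the blocks in $B$. In particular, the firms securely attain $q_i=1-E_{\alpha_i}(1+\Gamma_{i'})$.

*Proof.* See Appendix A.3. ∎

**Theorem 3 (Defection-free convergence without trust).** Let $q^\dagger\in\mathcal R$ be any individually rational outcome, such as a secure Nash bargaining solution. For every $\epsilon>0$ there are inputs, independent of $d$, for which Algorithm 1 stops after a fixed number $T$ of messages. The qualities $q^{(s)}$ that it securely attains after $s$ messages satisfy:

1. $q_0=q^{(0)}\le q^{(1)}\le\dots\le q^{(T)}$ and $\|q^{(T)}-q^\dagger\|\le\epsilon$;
2. $U_i(q^{(s')})\ge U_i(q^{(s)})-\epsilon$ for both firms and all $s\le s'$.

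*Proof.* See Appendix A.3. ∎

The tolerance bounds the total decline over any interval. It therefore also applies to a firm that compares quitting with the final outcome. Some tolerance is needed whenever firm $l$ improves, because a message from firm $h$ that raises $q_l$ cannot also raise $q_h$.

## 5 Numerical Example

The table evaluates the limiting formulas at $\sigma^2=1$, $\alpha_l=1/4$ and $\alpha_h=3/2$. No simulation is involved.

| Outcome | $q_l$ | $q_h$ | $U_l$ | $U_h$ |
|---|---|---|---|---|
| No collaboration | 0.117 | 0.500 | 0.0063 | 0.108 |
| Secure, only firm $l$ contributes | 0.117 | 0.537 | 0.0064 | 0.117 |
| Secure, at $q_l=0.145$ and $q_h=\Psi(q_l)$ | 0.145 | 0.537 | 0.0076 | 0.113 |
| Convergent protocol, firm $l$ best-responds | 0.312 | 0.546 | 0.0114 | 0.080 |

Training to convergence costs the leader about a quarter of its revenue, while the secure outcomes benefit both firms.

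Security can also be expensive. If $\alpha_l+\alpha_h<1$ and $\sigma\to0$, pooling raises the leader's quality by $\alpha_l$, whereas $\Psi(q_{l,0})-q_{h,0}\to\alpha_l(1-\alpha_h)$. A leader that concedes no quality to its rival then obtains only the fraction $1-\alpha_h$ of the gain.

## Appendix A: Proofs

An $m\times d$ standard Gaussian matrix $G$ satisfies [23]
$$\Pr\big(\|G\|>\sqrt m+\sqrt d+r\big)\le e^{-r^2/2}.\tag{7}$$
Hence, after division by $\sqrt d$, the norms of all design matrices and label vectors below have bounded moments of every order. They are also bounded by a constant with probability tending to one. We use this without comment when multiplying by bounded $o_P(1)$ terms inside expectations.

### A.1 Proofs for Section 2.1

A *test field* is a map $\phi(b,W)\in\mathbb R^d$ that is continuously differentiable in $b$, with $\|\phi\|$ and $\|\nabla_b\phi\|$ bounded on the unit sphere uniformly in $W$ and $d$. Inside expectations it is evaluated at $b=\beta$, and $\operatorname{div}$ acts on $b$.

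**Lemma 2.** Suppose $W$ has a conditional density $p(W\mid b)$ that is positive and smooth in $b$ near the sphere, and that
$$\mathbb E\Big\|\tfrac1d\nabla_b\log p(W\mid\beta)+\sum_i\nabla f_i(\beta)\Big\|\to0.\tag{8}$$
Then every test field satisfies $\mathbb E[\phi\cdot\nabla F(\beta)]=\frac1d\mathbb E\operatorname{div}\phi+o(1)$.

*Proof.* Apply the divergence theorem on the sphere to $p\phi$ and integrate over $W$. This gives
$$\mathbb E\big[\operatorname{div}\phi-\beta^\top(\nabla_b\phi)\beta-(d-1)\beta\cdot\phi+\phi^\top(I-\beta\beta^\top)\nabla_b\log p\big]=0.$$
Divide by $d$ and use (8). The radial part of the last term is negligible, because $\beta\cdot\nabla f_i(\beta)=-\xi_i\cdot A_i\beta/(d\sigma)$ has second moment $O(1/d)$. ∎

**Lemma 3.** Let the symmetric matrix $K\succeq I$ and the vector $x^\circ$ be functions of $W$, with $\Pr(\|x^\circ\|\le C_0)\to1$ for a constant $C_0$. Suppose every test field satisfies
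$$\mathbb E[\phi\cdot K(\beta-x^\circ)]=\tfrac1d\mathbb E\operatorname{div}\phi+o(1).$$
Then $e(x^\circ)=\frac1d\operatorname{tr}K^{-1}+o_P(1)$, and $\psi\cdot(\beta-x^\circ)=o_P(1)$ for every uniformly bounded $\psi(W)$.

*Proof.* Put $\chi=\mathbf 1\{\|x^\circ\|\le C_0\}$, $z=b-x^\circ$ and $\nu=\frac1d\operatorname{tr}K^{-1}$.

The field $\chi(\psi\cdot z)K^{-1}\psi$ has bounded divergence, so $\mathbb E[\chi(\psi\cdot z)^2]\to0$.

The field $\chi(\|z\|^2-\nu)K^{-1}z$ has divergence $d\chi(\|z\|^2-\nu)\nu+O(1)$, so $\mathbb E[\chi(\|z\|^2-\nu)^2]\to0$. ∎

**Proof of Lemma 1.** Let $W$ consist of the data, the coins and $k=o(d)$ fresh samples. The fresh samples contribute to $\frac1d\nabla_b\log p$ a sum of $k$ conditionally independent centered terms, with total second moment $O(k/d)$. So (8) holds. Since $\nabla F(\beta)=\nabla^2F\,(\beta-x^\star)$, Lemmas 2 and 3 apply with $K=\nabla^2F$. The isotropic limit follows from (4). ∎

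### A.2 Proofs for Section 3

**Proof of Theorem 1.** We show that, against firm $h$'s test fields, each $\nabla f_i(\beta)$ may be replaced by the gradient of the corresponding term of $F^+$.

In Steps 1–5, fix $i\ne h$, drop its index, and write $\Pi$ for $\Pi_i$. Set
$$J=\mathcal I_i+d\log d,\qquad \eta=J/d^2\to0,\qquad k=\lceil\eta^{1/5}d\rceil,\qquad t=\eta^{3/10}.$$
Note that $k\to\infty$ and $k=o(d)$.

*Step 1: A slightly better dataset.* Let $Z,G$ be independent $m\times d$ standard Gaussian matrices. Put
$$\vartheta=(1-t)^{-1/2}\Sigma^{1/2}\beta,\qquad \tau^2=\sigma^2-t\|\vartheta\|^2 ,$$
so that $\tau^2\ge\sigma^2/2$ for large $d$. Generate the firm's data as
$$A=(\sqrt{1-t}\,Z+\sqrt t\,G)\Sigma^{1/2},\qquad y=Z\vartheta+\varepsilon,$$
where, given $\beta$, the noise $\varepsilon\sim\mathcal N(0,\tau^2I)$ is independent of $(Z,G)$.

Given $\beta$, the samples are independent centered Gaussians. A row of $A$ has covariance $\Sigma$, its covariance with its label is $\Sigma\beta$, and the label has variance $\beta^\top\Sigma\beta+\sigma^2$. Thus $D=(A,y)$ has the required law. The protocol sees only $D$.

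*Step 2: Choosing the number of fresh samples.* Let $V_1,V_2,\dots$ be fresh samples. Let $\mathcal F_j$ be generated by $(D,\Pi,V_1,\dots,V_j)$, and let $\mathcal G_j$ be generated by $\mathcal F_j$ and $Z$. Write
$$\hat\vartheta_j=\mathbb E[\vartheta\mid\mathcal G_j],\qquad C_j=\operatorname{Cov}(\vartheta\mid\mathcal G_j),\qquad \Delta_j=\hat\vartheta_j-\mathbb E[\vartheta\mid\mathcal F_j].$$
We claim that
$$\sum_{j<k}\mathbb E\|C_j\|_F^2=O(1),\qquad \sum_{j<k}\mathbb E\|\Delta_j\|^2=O(td).\tag{9}$$

After rescaling, $V_{j+1}$ is a pair $(z,y')$ with $z\sim\mathcal N(0,I)$ and $y'=z\cdot\vartheta+\mathcal N(0,\sigma^2/(1-t))$. The vector $\psi=C_jz\,(y'-z\cdot\hat\vartheta_j)$ is $\mathcal G_{j+1}$-measurable, so
$$\mathbb E[\psi\cdot(\hat\vartheta_{j+1}-\hat\vartheta_j)]=\mathbb E[\psi\cdot(\vartheta-\hat\vartheta_j)]=\mathbb E\|C_j\|_F^2 .$$
Since $\vartheta$ is bounded, Gaussian fourth moments give $\mathbb E\|\psi\|^2=O(\mathbb E\|C_j\|_F^2)$. By Cauchy–Schwarz,
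$$\mathbb E\|C_j\|_F^2=O\big(\mathbb E\|\hat\vartheta_{j+1}-\hat\vartheta_j\|^2\big).$$
Summing the increments of this bounded martingale proves the first bound in (9).

For the second, let $P$ and $Q$ be the conditional laws of $(z,y')$ given $\mathcal G_j$ and $\mathcal F_j$. With $\Delta_j$ held fixed, the function $\zeta=y'\,z\cdot\Delta_j$ satisfies $\int\zeta\,d(P-Q)=\|\Delta_j\|^2$ and $\int\zeta^2d(P+Q)=O(\|\Delta_j\|^2)$. Also
$$\Big(\int\zeta\,d(P-Q)\Big)^2\le2\int\zeta^2d(P+Q)\int\big(\sqrt{dP}-\sqrt{dQ}\big)^2,$$
and the last integral is at most $\mathrm{KL}(P\|Q)$. Hence $\mathbb E\|\Delta_j\|^2=O(I(V_{j+1};Z\mid\mathcal F_j))$. By the chain rule and data processing, these mutual informations sum to at most
$$I(\beta;Z\mid D,\Pi)\le I(\beta,\Pi;Z\mid D)=I(\beta;Z\mid D)\le I(\beta,y;Z\mid A)=\tfrac m2\,\mathbb E\log\frac{\sigma^2}{\tau^2}=O(td).$$
The first equality holds because $\Pi$ and $Z$ are independent given $(\beta,D)$. This proves (9).

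Choose $k_i=j<k$ such that both summands in (9) are at most three times their averages. Drop the index $j$, write $V=(V_1,\dots,V_j)$, and put $u=\vartheta-\hat\vartheta$. Since $td/k\le\eta^{1/10}$,
$$\mathbb E\|C\|_F^2=O(1/k),\qquad \hat\vartheta=\Sigma^{1/2}\hat x+o_P(1),\qquad u=\Sigma^{1/2}(\beta-\hat x)+o_P(1).\tag{10}$$

*Step 3: A short summary.* By (10), $\mathbb E(u\cdot\hat\vartheta)^2=\mathbb E[\hat\vartheta^\top C\hat\vartheta]\to0$. So $\vartheta\cdot u$ and $\|u\|^2$ both equal $\|\vartheta\|^2-\|\hat\vartheta\|^2+o_P(1)$. Since $\beta$ is uniform on the sphere, $\|\vartheta\|^2=\frac1d\operatorname{tr}\Sigma+o_P(1)$.

Let $\bar R$ be $\sigma^2+\big(\frac1d\operatorname{tr}\Sigma-\|\hat x\|_\Sigma^2\big)_+$, rounded up to a multiple of $1/d$. Then
$$\sigma^2+\vartheta\cdot u=\bar R+o_P(1),\qquad R(\hat x)=\bar R+o_P(1).\tag{11}$$
Define
$$\bar c=\alpha/\bar R,\qquad \bar w=\operatorname{round}\big(\bar c\,\Sigma\hat x-\nabla f(\hat x)\big),\qquad M=(\bar R,\bar w).$$
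The summary $M$ is a function of $(D,\Pi,V)$ and has entropy $O(d\log d)$.

*Step 4: Factorization.* Carry out Steps 1–3 for every rival. Let $\omega$ consist of $\beta$ and all the other firms' data, coins, fresh samples and auxiliary matrices. By the product property,
$$\Pr(\Pi=\pi\mid D,\omega)=\mathsf a_\pi(D)\,\mathsf b_\pi(\omega),$$
with factors in $[0,1]$. Let $\varphi$ denote the standard Gaussian density. The joint law of $(Z,G,y,V,\omega)$ and $(\Pi,M)=(\pi,\mu)$ is
$$\varphi(Z)\cdot\Big[\varphi(G)\,\mathsf a_\pi(D)\,\mathbf 1\{M(D,\pi,V)=\mu\}\Big]\cdot\Big[p(y\mid Z,\beta)\,p(V\mid\beta)\,\mathsf b_\pi(\omega)\Pr(d\omega)\Big].\tag{12}$$
The first bracket does not involve $\omega$, and the second does not involve $G$.

Let $\mathcal H$ be generated by $(Z,y,V,\Pi,M)$. By (12), $G$ and $\omega$ are independent given $\mathcal H$. Since $\mathcal H$ and $G$ together generate $\mathcal G_j$, we have $\hat\vartheta=\mathbb E[\vartheta\mid\mathcal H]$ and $C=\operatorname{Cov}(\vartheta\mid\mathcal H)$.

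Let $\tilde{\mathsf a}(Z)$ be the integral of the first bracket over $G$. It is a Gaussian convolution of a bounded nonnegative function. So it is smooth, and it is positive unless it vanishes identically. Differentiating the Gaussian kernel gives
$$\nabla_Z\log\tilde{\mathsf a}=\sqrt{\tfrac{1-t}t}\;\hat G,\qquad \hat G=\mathbb E[G\mid\mathcal H]=\mathbb E[G\mid\mathcal H,\omega].$$

The squared norm of the mean of any law is at most twice its KL divergence from the standard Gaussian. As $G$ is independent of $(Z,y,V,\omega)$,
$$\mathbb E\|\hat G\|_F^2\le2I(G;\Pi,M\mid Z,y,V,\omega)\le2I(G,Z,y,V,\omega;\Pi\mid Y_{-i})+O(d\log d)=O(J).$$
In the last step, the mutual information equals $I(D;\Pi\mid Y_{-i})\le\mathcal I_i$, because given $(D,Y_{-i})$ the transcript depends only on firm $i$'s coins.

Put $\ell=2(\sqrt m+\sqrt d)$. Then $\|\hat G\|\le\ell+\mathbb E[(\|G\|-\ell)_+\mid\mathcal H]$, and by (7) the last term has exponentially small moments. Hence
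$$\mathbb E\|\hat G^\top\hat G\|_F^2\le\mathbb E\big[\|\hat G\|^2\|\hat G\|_F^2\big]=O(dJ).$$
Together with (10) and Cauchy–Schwarz, this gives
$$\mathbb E\|\hat Gu\|^2=\mathbb E\operatorname{tr}(\hat G^\top\hat G\,C)=O\big(\sqrt{dJ/k}\big)=O(d\,\eta^{2/5}).\tag{13}$$

*Step 5: Integration by parts in $Z$.* Let $v\in\mathbb R^d$ be a uniformly bounded function of $(\omega,\Pi,M)$. Put $\hat v=\mathbb E[v\mid\mathcal H]$ and $\tilde v=v-\hat v$.

Hold $(y,V,\Pi,M,\omega)$ fixed. By (12), the log-density of $Z$ has gradient
$$-Z+\frac{\varepsilon\vartheta^\top}{\tau^2}+\sqrt{\tfrac{1-t}t}\;\hat G .$$
We integrate by parts against the matrix field $Z\tilde vu^\top$. The vectors $v$ and $\vartheta$ are fixed, so the divergence of this field is
$$m\,\tilde v\cdot u-\sum_{a,b,c}Z_{ac}\frac{\partial\hat v_c}{\partial Z_{ab}}\,u_b-\sum_{a,b,c}Z_{ac}\frac{\partial\hat\vartheta_b}{\partial Z_{ab}}\,\tilde v_c .$$
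By (12), the two derivatives are the conditional covariances, given $\mathcal H$, of $v_c$ and $\vartheta_b$ with $\varepsilon_a\vartheta_b/\tau^2$. All terms therefore have finite moments, which justifies the integration by parts.

Both sums have mean zero, since they pair $\mathcal H$-measurable coefficients with $u$ or $\tilde v$. We obtain the exact identity
$$\mathbb E\Big[m\,\tilde v\cdot u-Z\tilde v\cdot Zu+\frac{\vartheta\cdot u}{\tau^2}\,Z\tilde v\cdot\varepsilon+\sqrt{\tfrac{1-t}t}\;Z\tilde v\cdot\hat Gu\Big]=0.\tag{14}$$

By (13) and $\mathbb E\|Z\tilde v\|^2=O(d)$, the last term contributes $O(d\,\eta^{1/5}t^{-1/2})=O(d\,\eta^{1/20})=o(d)$.

In the third term, (11) lets us replace $\vartheta\cdot u/\tau^2$ by $\bar R/\sigma^2-1$ at a cost of $o(d)$. Then write $\varepsilon=(y-Z\hat\vartheta)-Zu$. The first part is $\mathcal H$-measurable and contributes zero. Thus (14) becomes
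$$\mathbb E\Big[m\,\tilde v\cdot u-\frac{\bar R}{\sigma^2}Z\tilde v\cdot Zu\Big]=o(d).$$
Since $\mathbb E[u\mid\mathcal H]=0$, we may replace $\tilde v$ by $v$.

Now let $\phi$ be a uniformly bounded function of $(\omega,\Pi,M)$, and take $v=\Sigma^{1/2}\phi/\bar R$. Using (10) and $\|A-Z\Sigma^{1/2}\|=O\big(\sqrt t\,(\|Z\|+\|G\|)\big)$, we get
$$\mathbb E\big[\phi\cdot(H-\bar c\,\Sigma)(\beta-\hat x)\big]=o(1).$$
As $\nabla f(\beta)=\nabla f(\hat x)+H(\beta-\hat x)$, this says, with the index restored, that
$$\mathbb E[\phi\cdot\nabla f_i(\beta)]=\mathbb E[\phi\cdot(\bar c_i\Sigma_i\beta-\bar w_i)]+o(1).\tag{15}$$

*Step 6: Conclusion.* Let $W$ consist of $D_h$, all $(Z_i,G_i,y_i)$ for $i\ne h$, the chosen fresh samples and all coins. We check (8).

Put $\tilde A=(1-t)^{-1/2}Z\Sigma^{1/2}$. A rival's contribution to $\frac1d\nabla_b\log p$ is
$$\frac{\tilde A^\top(y-\tilde A\beta)}{d\tau^2}+\frac{\nabla_b\tau^2}{2d\tau^2}\Big(\frac{\|\varepsilon\|^2}{\tau^2}-m\Big).$$
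Here $\tau^2=\sigma^2+O(t)$, $\|\nabla_b\tau^2\|=O(t)$ and $\|\tilde A-A\|=O\big(\sqrt t\,(\|Z\|+\|G\|)\big)$. So the contribution differs from $-\nabla f_i(\beta)$ by $O(\sqrt t)$ in mean. The fresh samples are negligible, as in Lemma 1. Thus Lemma 2 applies.

Let $W_h$ consist of firm $h$'s data and coins, the whole transcript and all the summaries $M_i$. It is a function of $W$. For each $i\ne h$ it is also a function of the corresponding $(\omega,\Pi_i,M_i)$, because firm $i$ is silent after $\Pi_i$. So every test field $\phi(b,W_h)$ satisfies both Lemma 2 and (15). Combining them gives
$$\mathbb E[\phi\cdot\bar K(\beta-x^\circ)]=\tfrac1d\mathbb E\operatorname{div}\phi+o(1),$$
where
$$\bar K=I+H_h+\sum_{i\ne h}\bar c_i\Sigma_i,\qquad x^\circ=\bar K^{-1}\Big(\sum_{i\ne h}\bar w_i-\nabla f_h(0)\Big).$$
Both are functions of $W_h$. Lemma 3 with $\psi=(x-x^\circ)\mathbf 1\{\|x^\circ\|\le C_0\}$ gives both conclusions of the theorem for $(\bar K,x^\circ)$. By (11), $\bar K=K+o_P(1)$ and $x^\circ=x^++o_P(1)$. ∎

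Since $e(x^+)\le1+o_P(1)$, projection onto the ball of radius $3$ leaves $x^++o_P(1)$ unchanged with probability tending to one. We ignore the projection below.

**Proof of Corollary 1.** Let $c_i^\star=\alpha_i/R_i(x^\star)$ and $K_\star=I+H_h+\sum_{i\ne h}c_i^\star\Sigma_i$.

First apply Theorem 1 to joint descent on the same data. By Lemma 1 and (1), its posterior means are $x^\star+o_P(1)$. So $\nabla F^+(x^\star)=\nabla F(x^\star)+o_P(1)=o_P(1)$, and $x^+=x^\star+o_P(1)$. Hence
$$e(x^\star)=\tfrac1d\operatorname{tr}K_\star^{-1}+o_P(1).$$

Now return to the given protocol. By Lemma 1,
$$R_i(\hat x_i)=R_i(x^\star)+\|\hat x_i-x^\star\|^2_{\Sigma_i}+o_P(1).$$
So $c_i^\star-c_i\ge\kappa\|\hat x_i-x^\star\|^2-o_P(1)$ for a constant $\kappa>0$. By (5) and convexity of $K\mapsto\operatorname{tr}K^{-1}$,
$$e(x)-e(x^\star)\ge\sum_{i\ne h}(c_i^\star-c_i)\,\tfrac1d\operatorname{tr}(K_\star^{-2}\Sigma_i)-o_P(1).$$
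With probability tending to one, each normalized trace lies between two positive constants. Finally, $\|\hat x_i-x^\star\|^2=q(x^\star)-q(\hat x_i)+o_P(1)$ by Lemma 1. ∎

The next lemma gives convenient coordinates on $\mathcal R$.

**Lemma 4.** For $q\in\mathcal R$, there is a unique $\gamma\in[0,\infty)^2$ with $e_i=E_{\alpha_i}(1+\gamma_{i'})$ for both firms. Put $\bar e=1/(1+\gamma_l+\gamma_h)$ and $a_i(\gamma)=\gamma_i(\sigma^2+\bar e)$. Then $a_i(\gamma)\le\alpha_i$ and $\bar e=E_{a_l(\gamma)+a_h(\gamma)}(1)$.

*Proof.* By (3), the solution is $\gamma_{i'}=1/e_i-1-\alpha_i/(\sigma^2+e_i)$. It is nonnegative because $q_i\ge q_{i,0}$.

Condition (6) gives $\gamma_i\le\alpha_i/(\sigma^2+e_i)$, and hence $\bar e\ge e_i$. Now
$$(1+\gamma_{i'})\,\bar e+a_i(\gamma)\frac{\bar e}{\sigma^2+\bar e}=1=(1+\gamma_{i'})\,e_i+\alpha_i\frac{e_i}{\sigma^2+e_i},$$
so $a_i(\gamma)\le\alpha_i$. The last claim follows by substituting into (3). ∎

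**Proof of Theorem 2.** Statement 3 implies statement 1, since holdback protocols are federated.

*Statement 1 implies statement 2.* By (1), $\hat x_l=x_l+o_P(1)$, so $c_l\to\alpha_l/(\sigma^2+e_l)$. Theorem 1 and (4) give
$$e_h\ge E_{\alpha_h}\Big(1+\frac{\alpha_l}{\sigma^2+e_l}\Big).$$
By (3), this is (6) with $e_h$ in place of the minimum. Exchanging the firms gives the other inequality. Also $q_i\ge q_{i,0}$, because each firm can compute its stand-alone model.

*Statement 2 implies statement 3.* Run holdback with $a_i=a_i(\gamma)$ from Lemma 4. Its coefficients are then these $\gamma_i$, and $e(\bar x)\to\bar e$ by Lemma 1.

Regard the samples contributed by firm $l$ as a firm of their own, omitted if $a_l=0$. Firm $l$'s remaining samples do not affect the transcript. The transcript is a function of the contributed samples, so Lemma 1 shows that $\bar x$ is unimprovable for this smaller firm.

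Apply Theorem 1 to firm $h$ with this rival. By (1), $\hat x_l=\bar x+o_P(1)$ and $c_l\to\gamma_l$. Hence $x_h=x^++o_P(1)$ and $e(x_h)\to E_{\alpha_h}(1+\gamma_l)=e_h$.

Apply the theorem again with any $o(d)$ fresh samples added to $D_h$. The limit in (4) is unchanged, so every model of firm $h$ has error at least $e_h-o_P(1)$. Errors are bounded, so $x_h$ is unimprovable. The argument for firm $l$ is symmetric. ∎

### A.3 Proofs for Section 4.2

**Proof of Proposition 3.** We use induction on the number of messages. After each message, we treat first the sets $B$ that contain its sender, and then the remaining sets.

Regard $B$ as the firm $h$ of Theorem 1. Its rivals are the blocks $j\notin B$ that have spoken, with $\Pi_j$ ending at block $j$'s latest message. Silent blocks do not affect the transcript, so in the base case there are no rivals.

An update of block $j$ leaves $x_{\{j\}}$ and $e_{\{j\}}$ unchanged. By the cases already proved and (1), $\hat x_j$ is therefore within $o_P(1)$ of the vector $x_{\{j\}}$ used in block $j$'s latest message. Its error converges to the value $e_{\{j\}}$ used there. Thus
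$$c_j=\gamma_j+o_P(1),\qquad c_j\hat x_j-\nabla g_j(\hat x_j)=w_j+o_P(1).$$
It follows that $x^+=x_B+o_P(1)$, and (4) gives $e(x_B)\to e_B$.

Applying the theorem again with $o(d)$ fresh samples added to $B$ shows that every model has error at least $e_B-o_P(1)$. So $x_B$ is unimprovable. ∎

**Proof of Theorem 3.** We construct a path in $\mathcal R$ along which qualities and revenues do not decrease. We then show that Algorithm 1 can follow it.

*Step 1: The leader's revenue along the boundary.* Let $q_l\in[q_{l,0},q^\star]$, $q_h=\Psi(q_l)$ and $c=\alpha_l/(\sigma^2+e_l)$. Differentiating (3) gives $-E_\alpha'(\lambda)\le E_\alpha(\lambda)/\lambda$. Since $e_h\le e_l$,
$$\Psi'(q_l)\le\frac{e_h}{1+c}\cdot\frac c{\sigma^2+e_l}\le\frac c{1+c}.$$
By (3), $q_l\ge q_{l,0}$ means $(1+c)e_l\le1$. So $\Psi'(q_l)\le q_l\le\rho$.

By (2), the level curves of $U_h$ have slope
$$-\frac{\partial U_h/\partial q_l}{\partial U_h/\partial q_h}=\frac{2+\rho}{4-3\rho+2\rho^2}=\rho+\frac{(1-\rho)(2-\rho+2\rho^2)}{4-3\rho+2\rho^2}\ge\rho .$$
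Hence $U_h(q_l,\Psi(q_l))$ is nonincreasing on $[q_{l,0},q^\star]$.

*Step 2: The path.* Let $u^\dagger=U_h(q^\dagger)$, which is at least $U_h(q_0)>0$. For $q_l\in[q_{l,0},q_l^\dagger]$, Step 1 gives
$$U_h(q_l,q_l)=0<u^\dagger\le U_h(q_l^\dagger,\Psi(q_l^\dagger))\le U_h(q_l,\Psi(q_l)).$$
So there is a unique $\Lambda(q_l)\in(q_l,\Psi(q_l)]$ with $U_h(q_l,\Lambda(q_l))=u^\dagger$. The function $\Lambda$ is continuous and increasing. It satisfies $\Lambda(q_{l,0})\ge q_{h,0}$ and $\Lambda(q_l^\dagger)=q_h^\dagger$.

Starting at $q_0$, first raise $q_h$ to $\Lambda(q_{l,0})$, and then follow the graph of $\Lambda$ to $q^\dagger$. This path lies in $\mathcal R$ and avoids the diagonal.

Both revenues increase on the first part. On the second part, $U_h$ is constant and $q_h$ increases. By (2), $\rho$ then increases, and so does $U_l=\rho U_h/4$.

*Step 3: The size of an update.* By induction, weights never decrease. Indeed, the values of $\lambda_{\{j\}}$ at successive updates of block $j$ do not decrease, and the new weight increases with $\lambda_{\{j\}}$. An update raises $\Gamma_i$ by at most $\alpha_i/(n\sigma^2)$.

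By (3),
$$e_{\{j\}}=\frac1{\lambda_{\{j\}}+\gamma_j^{\rm new}}\le\frac1{1+\Gamma_l+\Gamma_h},$$
where $\Gamma$ is taken before the update. The selected block has weight at most $\Gamma_i/n$. So the update raises $\Gamma_i$ by at least $b_i(\Gamma)/n$, where
$$b_i(\gamma)=\frac{\alpha_i}{\sigma^2+1/(1+\gamma_l+\gamma_h)}-\gamma_i .$$
In the notation of Lemma 4, $b_i(\gamma)>0$ exactly when $a_i(\gamma)<\alpha_i$.

*Step 4: Following the path.* In the coordinates of Lemma 4, the path is continuous and nondecreasing, starts at $0$, and satisfies $a_i(\gamma)\le\alpha_i$. Multiply it by $1-\theta$ for a small $\theta>0$.

The function $a_i$ strictly increases along rays with $\gamma_i>0$, and it vanishes when $\gamma_i=0$. So both $b_i$ are positive on the shrunken path. By compactness, for all sufficiently small $\delta>0$, they are bounded below by a positive constant within $\ell_\infty$-distance $\delta$ of that path.

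Choose successive waypoints on the shrunken path, from $p^{(0)}=0$ to its endpoint, at $\ell_\infty$-spacing at most $\delta$. Choose $n\ge\alpha_h/(\sigma^2\delta)$. Throughout stage $r$,
$$p_i^{(r-1)}\le\Gamma_i\le p_i^{(r)}+\delta ,$$
so $\Gamma$ stays within $\delta$ of $p^{(r)}$. By Step 3, each update makes progress bounded away from zero. The algorithm therefore stops after a number of messages that does not depend on $d$.

By Proposition 3, the securely attained qualities are continuous, nondecreasing functions of $\Gamma$. Take $\theta$ and then $\delta$ sufficiently small. Throughout each stage $r$, the qualities and revenues are then within $\epsilon/2$ of their values at the point $p^{(r)}/(1-\theta)$ of the original path. Those values are nondecreasing in $r$, and the last such point corresponds to $q^\dagger$. Both claims follow. ∎
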